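# Training Quantized Neural Networks at Optimal Width via Semidefinite Programming and Discrepancy Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartan and Pilanci showed that two-layer bilinear networks with binary hidden weights can be trained to within $\epsilon$ of the optimal loss by sampling neurons from the solution of a semidefinite program. Their theorem asks for order $d\log d/\epsilon^2$ neurons in dimension $d$, and for a small regularization coefficient. We replace sampling by a polynomial-time rounding method whose width is optimal up to absolute constants. After normalization, $O(d\log(1+1/\epsilon)+\sqrt d/\epsilon)$ neurons with a single shared output weight suffice. The second term disappears if output weights may differ by powers of two. For averaged losses such as the hinge and logistic losses, $O((d/\epsilon)^{2/3})$ neurons suffice when $\epsilon\ge d^{-1/2}$. We prove matching lower bounds. For arbitrary regularization, we approximate the full objective within any factor above Grothendieck's constant, which is best possible under the Unique Games Conjecture.

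## 1 Introduction

This paper asks how many binary neurons are needed to turn the solution of a convex training problem into a quantized network. Bartan and Pilanci [3] relax the training of a two-layer bilinear network to a semidefinite program (SDP), and then draw independent neurons by Krivine's rounding. Their main theorem gives loss within $\epsilon$ of the optimum at width $m\ge c_1L^2R^4d\log d/\epsilon^2$, provided the regularization terms are at most $\epsilon$. Here $L$ is the Lipschitz constant of the loss and $R$ bounds the norms of the inputs.

The factor $c_1$ depends on the size $\rho$ of the SDP solution, and also on a covariance norm that can be of order $d$. In terms of the scale-free accuracy

$$t=\rho LR^2/\epsilon ,$$

independent sampling can need order $d^2t^2$ neurons (Proposition 1).

We choose the neurons jointly, and obtain the following widths with absolute constants.

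| Loss | Output weights | Width |
|---|---|---|
| Lipschitz in $\ell_\infty$, as in [3] | all equal, as in [3] | $d\log(1+t)+\sqrt d\,t$ |
| Lipschitz in $\ell_\infty$ | equal up to powers of two | $d\log(1+t)$ |
| Average of Lipschitz losses, $t\le\sqrt d$ | all equal | $(dt)^{2/3}$ |

Each row is optimal in the worst case. The second is optimal even against arbitrary real output weights, for widths up to $d^2/4$. We also find the sharp dependence on the number of samples $n$, for $n\ge Cd^3$, and we remove the restriction on the regularization coefficient.

### 1.1 Prior work

The closest result is [3, Theorem 3], which builds on the algorithmic Grothendieck inequality of Alon and Naor [1]. We know of no later improvement of its width bound. Products of sign matrices with real scalings are used for model compression in [4, 12]. Güntürk and Li [6] approximate smooth functions by one-bit networks through noise shaping, and [5] applies discrepancy theory to round trained weights.

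Several of our ingredients are known.

- The splitting of Euclidean space into three Kashin subspaces is due to Krivine [8], following Kashin [7]. See [13] for the relation between such splittings and Grothendieck's theorem.
- Frame expansions with bounded coefficients were used for quantization by Lyubarskii and Vershynin [9].
- We round with the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett [2].
- Keeping the leading spectral directions and sketching the rest is a standard variance reduction, used for example in [10]. Refitting a residual to get geometric decay is also standard.
- Rounding schemes that approach Grothendieck's constant $K_G$ are due to Raghavendra and Steurer [14] and to Naor and Regev [11]. Our Lemma 6 adapts the dimension reduction of [14], and our hardness statement is a direct reduction from theirs. It is known that $6\pi/11\le K_G<1.783$ [15].

Our contributions are the sharp sign factorization theorem obtained by combining these tools with a multiscale correction, its lower bounds, and a way to reach the constant $K_G$ without paying the sampling rate.

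### 1.2 Notation

The samples are $x_1,\dots,x_n\in\mathbb R^d$, with $\|x_i\|_2\le R$, and $y$ is the target vector. For a matrix $E$, we write $\|E\|$ for the operator norm, $\|E\|_F$ for the Frobenius norm, and $\|E\|_{\rm row}$ for the largest Euclidean norm of a row. We set $\operatorname{sym}E=(E+E^T)/2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A random vector or matrix $E$ is *$\sigma$-subgaussian* if $\mathbb E e^{\langle M,E\rangle}\le e^{\sigma^2\|M\|_F^2/2}$ for all $M$. The standard probabilistic inequalities that we use can be found in [17]. As in [3], we work over the reals and treat convex programs of polynomial size as solvable in polynomial time.

## 2 Lifting Networks to Matrices

### 2.1 Bilinear activation networks

A network of width $m$ computes

$$f(x)=\sum_{j=1}^m\alpha_j(x^Tu_j)(x^Tv_j)=x^T\hat Zx,\qquad \hat Z=\sum_{j=1}^m\alpha_ju_jv_j^T,$$

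where $u_j,v_j\in\{\pm1\}^d$ and $\alpha_j\in\mathbb R$. We call the network *tied* if all the $\alpha_j$ equal one number $\alpha$. In that case $\hat Z=\alpha UV^T$ with $U,V\in\{\pm1\}^{d\times m}$.

### 2.2 The factorization norm

Define

$$\gamma_2(Z)=\min\{\|A\|_{\rm row}\|B\|_{\rm row}:Z=AB^T\}.$$

This is a norm. It equals the least $\rho$ for which $Z$ is the off-diagonal block of a positive semidefinite matrix with constant diagonal $\rho$. An SDP therefore finds optimal factors, which can be taken $d\times d$ with $\|A\|_{\rm row}=\|B\|_{\rm row}$. We have $\gamma_2(uv^T)=1$ for sign vectors $u,v$, and

$$\gamma_2(Z)\le\|Z\|\le d\,\gamma_2(Z).$$

Grothendieck's inequality states that every matrix with $\gamma_2\le1$ is $K_G$ times a convex combination of rank-one sign matrices [13].

### 2.3 Measuring the error

We use three seminorms $N$, each with an index $s\in[1,d]$.

| Measure | $N(E)$ | $s$ |
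|---|---|---|
| mean | $R^{-2}\,n^{-1}\sum_i\lvert x_i^TEx_i\rvert$ | $1$ |
| max | $R^{-2}\max_i\lvert x_i^TEx_i\rvert$ | $\min\{\log(en),d\}$ |
| uniform | $\lVert E\rVert$ | $d$ |

In all cases $N(E)\le\|E\|$. Let $\ell(\cdot,y)\ge0$ be a convex loss, and put $\mathcal L(Z)=\ell((x_i^TZx_i)_i,y)$. We fix a measure for which

$$|\mathcal L(Z)-\mathcal L(Z')|\le LR^2N(Z-Z').\tag{1}$$

If $\ell$ is $L$-Lipschitz in $\ell_\infty$, as assumed in [3], then (1) holds for the max and uniform measures. If $\ell$ is an average of scalar $L$-Lipschitz losses, then (1) holds for all three.

Our rates are expressed through

$$\Phi_a(m)=\frac dm\,\min\Big\{1,\sqrt{\frac sm}\Big\}\,e^{-am/d}.$$

## 3 The SDP Relaxation and Independent Sampling

The training problem at width $m$ is

$$p_m^*=\min_{u_j,v_j\in\{\pm1\}^d,\ \alpha_j\in\mathbb R}\ \mathcal L(\hat Z)+\beta d\sum_{j=1}^m|\alpha_j|.\tag{2}$$

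Put $p^*=\inf_mp_m^*$. Since $\gamma_2(\hat Z)\le\sum_j|\alpha_j|$, we have

$$p^*\ \ge\ p_{\rm SDP}:=\min_Z\ \mathcal L(Z)+\beta d\,\gamma_2(Z).\tag{3}$$

The bilinear SDP of [3] is (3) with $\beta/2$ in place of $\beta$, so (3) is at least as tight. Let $Z^*$ be a minimizer and let $\rho=\gamma_2(Z^*)$. A minimizer exists when $\beta>0$, and we assume that one exists when $\beta=0$. We also assume $\rho>0$, since otherwise the zero network is optimal.

A better analysis of independent sampling cannot give our bounds.

**Proposition 1 (Cost of independent sampling).** *For every even $d$ there is an instance with $n=3$ and $L=R=\rho=1$ whose optimal networks of width at least two have zero loss, and which has the following property. Draw $m$ i.i.d. neurons with output weights $\tau/m$, where $0<\tau\le2$, so that $\mathbb E\hat Z=Z^*$. Then the loss is at least $cd/\sqrt m$ with probability at least $c$.*

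The algorithm of [3] has this form, with $\tau=\pi/(2\log(1+\sqrt2))$.

*Proof.* Let $x_1,x_2$ be the normalized indicators of the two halves of the coordinates, and let $x_3=(x_1+x_2)/\sqrt2$. Take $y_i=d/2$, $\ell(z,y)=\|z-y\|_\infty$, and any $0<\beta<1/2$. The matrix with two diagonal all-ones blocks fits the data, and it is the average of two rank-one sign matrices. Also $\mathcal L(Z)\ge\frac d2(1-\gamma_2(Z))$ for every $Z$. Hence every minimizer of (3), and of (2) for $m\ge2$, has zero loss and $\gamma_2=1$.

A single neuron vanishes at some unit vector in the span of $x_1,x_2$. There the form $\tau(x^Tu)(x^Tv)-\frac d2\|x\|_2^2$ equals $-d/2$. A quadratic form on this plane is determined linearly by its values at $x_1,x_2,x_3$, so one of these values has magnitude at least $cd$.

Thus, for some fixed $i$, the error at $x_i$ is an average of $m$ i.i.d. centered variables that are bounded by $3d$ and have variance at least $cd^2$. Its second moment is at least $cd^2/m$, and its fourth moment is at most $Cd^4/m^2$. The Paley–Zygmund inequality finishes the proof. ∎

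## 4 Main Result: Rounding the SDP at Optimal Width

We first state the matrix result on which the training guarantees rest.

**Theorem 1 (Sign factorization).** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $m\ge1$, and let $W\in\mathbb R^{d\times d}$ satisfy $\gamma_2(W)\le c_0m$. For each of the three measures, with probability at least $0.9$, Algorithm 1 returns $U,V\in\{\pm1\}^{d\times m}$ such that*

$$N(UV^T-W)\le C\big(m\,\Phi_c(m)+\sqrt s\big).$$

*The algorithm runs in polynomial time.*

### 4.1 Rounding algorithm

**Algorithm 1.** Given $W$ and $m\ge12$, set $k=\lfloor m/12\rfloor$. For $m<12$, return arbitrary signs.

1. **Reduce the rank.** Factor $W=AB^T$ optimally. If $2k<d$, keep the $k$ leading directions of the factors and sketch the others to dimension $k$. Call the resulting product $W'$. If $2k\ge d$, put $W'=W$.
2. **Flatten.** Write $W'=U_0V_0^T$ exactly, with $U_0,V_0\in[-1,1]^{d\times6k}$.
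3. **Round.** Pad $U_0,V_0$ with zero columns to use all neurons not reserved for Step 4. With the Gram–Schmidt walk, round each row of $U_0$ against $V_0$. Then round each row of $V_0$ against the rounded first factor.
4. **Refine.** If $m/d$ exceeds a large constant, correct the residual on coordinate blocks of successively halved length, using $O(d)$ neurons per length.

Step 1 is the source of the dominant error when $m\le d$. Step 2 uses three mutually orthogonal subspaces. One carries the inner products, and the other two absorb large coordinates of the left and right factors.

Step 3 has an $O(\sqrt d)$-subgaussian error, however many columns are rounded. Each level of Step 4 reduces this parameter by a factor $\sqrt2$, until it reaches the integer spacing of the entries of $UV^T$. Appendix A.1 specifies each step.

### 4.2 Guarantees for training

The bound in Theorem 1 can be checked, so we may repeat the algorithm until it holds. Confidence therefore costs no additional neurons.

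**Theorem 2 (Main result).** *Let $\beta\ge0$ and $m\ge1$, and assume (1). Each of the following networks of width $m$ can be computed from $Z^*$ in expected time polynomial in $n,d,m$.*

*(a) A tied network with $\sum_j|\alpha_j|\le C\rho$ and*
$$|\mathcal L(\hat Z)-\mathcal L(Z^*)|\le C\rho LR^2\Big(\Phi_c(m)+\frac{\sqrt s}m\Big).$$

*(b) A network whose nonzero output weights agree up to powers of two, with $\sum_j|\alpha_j|\le C\rho$ and*
$$|\mathcal L(\hat Z)-\mathcal L(Z^*)|\le C\rho LR^2\,\Phi_c(m).$$

*(c) For any fixed $\eta\in(0,1)$, a tied network with $\sum_j|\alpha_j|\le(K_G+\eta)\rho$ and*
$$|\mathcal L(\hat Z)-\mathcal L(Z^*)|\le\frac{C\rho LR^2}m\Big(\frac d\eta\,e^{-c\eta^2m/d}+\sqrt d\Big).$$

To express these bounds as widths, put $t=\rho LR^2/\epsilon$ and

$$w(t)=\begin{cases}\min\{dt,\ (dt\sqrt s)^{2/3}\},&t\le\sqrt{d/s},\\[2pt] d\log\big(et\sqrt{s/d}\big),&t>\sqrt{d/s}.\end{cases}$$

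For $s=d$, this is of order $d\log(1+t)$.

**Corollary 1.** *We have $|\mathcal L(\hat Z)-\mathcal L(Z^*)|\le\epsilon$, and hence $\mathcal L(\hat Z)\le p^*+\epsilon$, under the following conditions:*

- *in (a), when $m\ge C(w(t)+t\sqrt s)$;*
- *in (b), when $m\ge Cw(t)$;*
- *in (c), when $m\ge C(\eta^{-2}d\log(1+t)+t\sqrt d)$.*

*In the last case the full objective satisfies, for every $\beta$,*

$$\mathcal L(\hat Z)+\beta d\sum_j|\alpha_j|\le(K_G+\eta)\,p^*+\epsilon.\tag{4}$$

The proofs are in Appendices A.2 and A.3.

**Remark 1.** Let $Z_m$, with output weights $\alpha_j^*$, solve (2). The hypothesis on $\beta$ in [3, Theorem 3] is that $\beta d\sum_j|\alpha_j|$ and $\beta d\sum_j|\alpha_j^*|$ are both at most $\epsilon$. Under it, Corollary 1 and the optimality of $Z_m$ give

$$-\epsilon\le\mathcal L(\hat Z)-\mathcal L(Z_m)\le2\epsilon.$$

Up to rescaling $\epsilon$, this is the conclusion of that theorem at the smaller width.

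**Remark 2.** We always have $w(t)+t\sqrt s\le2dt$. For $\beta>0$ we also have $\rho\le\mathcal L(0)/(\beta d)$. So any width above $C\mathcal L(0)LR^2/(\beta\epsilon)$ suffices in (a), regardless of $n$ and $d$.

**Remark 3.** For degree-two polynomial activations, [3] replaces $xx^T$ by a symmetric matrix of size $d+1$ and rank at most two. Our upper bounds apply to these lifted bilinear networks. Use the $2n$ unit eigenvectors as test vectors, and replace $R^2$ by twice a bound on the operator norms of the lifted inputs.

## 5 Lower Bounds

The rates in Theorem 2 cannot be improved, even with unlimited computation.

**Theorem 3 (Optimality of the width).** *Let $d\ge2$, $m\ge1$, $n\ge Cd^3$ and $R=1$. Let $N$ be the mean or the max measure.*

*(a) There are $n$ samples and a symmetric $Z$ with $\gamma_2(Z)\le1$ such that every tied network of width $m$ satisfies*
$$N(\hat Z-Z)\ge c\Big(\Phi_C(m)+\frac{\sqrt s}m\Big).$$

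*(b) If $m\le d^2/4$, there are such samples and such a $Z$ for which every network of width $m$, with arbitrary real output weights, satisfies $N(\hat Z-Z)\ge c\,\Phi_C(m)$.*

Taking $n\ge e^d$ gives the same bounds for the uniform measure.

To read Theorem 3 as a statement about training, take $y_i=x_i^TZx_i$, $\beta=0$, and the mean or maximum absolute error as the loss. Then $Z$ solves (3), $p^*=0$, and the loss of a network is exactly $N(\hat Z-Z)$. The widths $w(t)+t\sqrt s$ and $w(t)$ are therefore necessary in the worst case, in the stated ranges. These lower bounds concern reaching $p^*$; they do not concern the fixed-width value $p_m^*$.

**Proposition 2 (Optimality of the factor).** *For every constant $K<K_G$, it is Unique-Games-hard to find a network with objective at most $Kp^*+\epsilon$, even when $t$ is polynomial in $d$.*

Both statements are proved in Appendix A.4.

## 6 Conclusion

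We determined, up to absolute constants, the width at which a tied binary network matches the loss of the SDP solution, and we attained this width in polynomial time. For averaged losses and fixed normalized accuracy it is of order $d^{2/3}$, so the network can have far fewer neurons than inputs.

Two limitations remain. Our constants are large, and we make no claim about practical performance. Also, the factor $K_G+\eta$ is proved only at the optimal width for the uniform measure. Whether it is compatible with the smaller widths for the other two measures is open.

## Appendix A: Proofs

We use two published results.

**Kashin's theorem [7, 16].** There is an absolute $\kappa\in(0,1]$ such that, for every $r\ge1$, a uniformly random $2r$-dimensional subspace of $\mathbb R^{3r}$ has the following property with probability at least $0.99$. All of its vectors satisfy $\|z\|_1\ge\kappa\sqrt r\,\|z\|_2$.

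**Gram–Schmidt walk [2, Theorem 1.3].** Given vectors $g_1,\dots,g_p$ of Euclidean norm at most $b$ and a point $\xi\in[-1,1]^p$, a randomized polynomial-time algorithm returns $z\in\{\pm1\}^p$ such that $\sum_j(z_j-\xi_j)g_j$ is $\sqrt{40}\,b$-subgaussian.

We also record two consequences of the definition of $\Phi_a$ and of $s\le d$. For fixed $a>0$ and $B\ge1$,

$$\sqrt{ds}+d\min\{1,\sqrt{s/m}\}\le C_{a,B}\,m\,\Phi_a(m)\qquad\text{if }m\le Bd,\tag{5}$$

$$\sqrt{s/d}\;e^{-2am/d}\le C_a\,\Phi_a(m)\qquad\text{if }m\ge d.\tag{6}$$

### A.1 Proof of Theorem 1

**Lemma 1 (Subgaussian errors).** *If $E\in\mathbb R^{d\times d}$ is $\sigma$-subgaussian, then $N(E)\le C\sigma\sqrt s$ with probability at least $0.99$.*

*Proof.* For $x,x'$ in the unit ball, $x^TEx'$ is $\sigma$-subgaussian. Markov's inequality handles the mean measure. A union bound over pairs from a $1/4$-net of the sphere, of size at most $9^d$, handles the uniform measure. For the max measure, use the uniform bound if $\log(en)>d$, and a union bound over the samples otherwise. ∎

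**Lemma 2 (Rank reduction).** *Let $\gamma_2(Z)\le1$ and $1\le k<d$. One can sample $A',B'\in\mathbb R^{d\times2k}$, with row norms at most $\sqrt5$, such that with probability at least $0.99$,*

$$N(A'B'^T-Z)\le C\,\frac dk\min\{1,\sqrt{s/k}\}.$$

*Proof.* Write $Z=AB^T$ with $d\times d$ factors whose rows have norm at most one. Rotate both factors so that $A^TA+B^TB$ is diagonal with nonincreasing entries. Split $A=[A_1,A_2]$ and $B=[B_1,B_2]$ after column $k$. The trace of $A^TA+B^TB$ is at most $2d$, so

$$\|A_2\|^2,\ \|B_2\|^2\le2d/k.$$

Let $G\in\mathbb R^{(d-k)\times k}$ have independent centered Gaussian entries of variance $1/k$. Obtain $\tilde A,\tilde B$ by projecting each row of $A_2G,B_2G$ onto the ball of radius two. Put $A'=[A_1,\tilde A]$ and $B'=[B_1,\tilde B]$. Then $A'B'^T-Z=E_1+E_2$, where

$$E_1=A_2(GG^T-I)B_2^T,\qquad E_2=(\tilde A-A_2G)\tilde B^T+A_2G(\tilde B-B_2G)^T.$$

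For $\|a\|_2\le1$ and $r\ge0$, Gaussian concentration gives

$$\mathbb P(\|G^Ta\|_2>2+r)\le e^{-k(1+r)^2/2}\le e^{-k/2}e^{-r^2/2}.$$

Hence $\mathbb E\|\tilde A-A_2G\|_F^2\le2de^{-k/2}$, and the same holds for $B$. Also $\mathbb E\|A_2G\|_F^2\le d$ and $\mathbb E\|\tilde B\|_F^2\le d$. By Cauchy–Schwarz,

$$\mathbb E\|E_2\|\le Cde^{-k/4}\le Cd\,k^{-3/2}.$$

Markov's inequality gives the required bound for $E_2$.

For $E_1$, suppose first that $s\ge k$. Chevet's inequality gives

$$\mathbb E\|A_2G\|\le\|A_2\|+\|A_2\|_F/\sqrt k\le3\sqrt{d/k},$$

and likewise for $B_2$. By Markov's inequality, $\|E_1\|\le Cd/k$ with probability at least $0.995$.

Now suppose that $s<k$. The measure is then the mean, or the max with $s=\log(en)$. For $\|x\|_2\le1$, the variable $x^TE_1x$ is an average of $k$ independent centered products of Gaussians. Each has subexponential norm at most $C\|A_2^Tx\|_2\|B_2^Tx\|_2\le Cd/k$.

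Thus $\mathbb E|x^TE_1x|\le Cd\,k^{-3/2}$, which settles the mean measure. For the max measure, Bernstein's inequality and a union bound give $C(d/k)\sqrt{s/k}$, because $s<k$. ∎

**Lemma 3 (Flattening).** *Let $A,B\in\mathbb R^{d\times r}$ have row norms at most $\kappa\sqrt r$. With probability at least $0.98$, one can find $U_0,V_0\in[-1,1]^{d\times3r}$ with $U_0V_0^T=AB^T$ by linear programming.*

*Proof.* Draw a Haar orthogonal matrix $[O_0,O_1,O_2]$ with three blocks of $r$ columns. With probability at least $0.98$, Kashin's inequality holds on the ranges of both $[O_0,O_1]$ and $[O_0,O_2]$.

Let $a$ be a row of $A$. On the range of $[O_0,O_2]$ we have $|\langle O_0a,z\rangle|\le\kappa\sqrt r\|z\|_2\le\|z\|_1$. By the Hahn–Banach theorem there is $f\in[-1,1]^{3r}$ with $O_0^Tf=a$ and $O_2^Tf=0$.

In the same way, for each row $b$ of $B$ there is $g\in[-1,1]^{3r}$ with $O_0^Tg=b$ and $O_1^Tg=0$. Then

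$$\langle f,g\rangle=\sum_{l=0}^2\langle O_l^Tf,O_l^Tg\rangle=\langle a,b\rangle.$$

Use these vectors as the rows of $U_0$ and $V_0$. ∎

For Step 4 we need frames with sign entries. The next fact is standard, and we include its short proof. Put $q=4096$.

**Lemma 4 (Sign frames).** *A uniformly random $S_b\in\{\pm1\}^{b\times qb}$ satisfies $\|S_b^Tz\|_1\ge b\|z\|_2$ for all $z$, with probability at least $1-e^{-8b}$. In that case every $e\in\mathbb R^b$ can be written as $S_b\xi$ with $\|\xi\|_\infty\le\|e\|_2/b$.*

*Proof.* Let $g_j$ be the columns, and put $\phi(\tau)=\min\{|\tau|,1\}$. For unit $z$ we have $\mathbb E(g_j^Tz)^4\le3$. Paley–Zygmund gives $\mathbb P(|g_j^Tz|\ge1/2)\ge3/16$, so $\mathbb E\phi(g_j^Tz)\ge3/32$. Let

$$D=\sup_{\|z\|_2=1}\frac1{qb}\sum_j\big(\mathbb E\phi(g_j^Tz)-\phi(g_j^Tz)\big).$$

Symmetrization and contraction give $\mathbb ED\le2/\sqrt q=1/32$. The bounded differences inequality gives $\mathbb P(D>2/32)\le e^{-8b}$. Outside this event, $\|S_b^Tz\|_1\ge qb/32\ge b$ for all unit $z$.

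The last claim holds because $z\mapsto\|S_b^Tz\|_1$ is the support function of $S_b[-1,1]^{qb}$. ∎

**Lemma 5 (Multiscale correction).** *Let $\Lambda\ge2\sqrt q$ and $h\ge1$ be integers, and let $E\in\mathbb R^{d\times d}$ satisfy $\|E\|_{\rm row}\le\Lambda d$. Given frames as in Lemma 4, one can sample sign matrices $U,V$ such that $E-UV^T$ is $C(1+2^{-h/2}\sqrt d)$-subgaussian. The number of columns depends only on $\Lambda,d,h$, and is at most $8\Lambda qdh$.*

*Proof.* Let $d'\in[d,2d)$ be a power of two. Let $F$ be $E/4$, padded with zero columns to width $d'$. We process the lengths $b=d',d'/2,\dots,b_*$, where $b_*=\max\{1,2^{1-h}d'\}$. The invariant is:

> Before length $b$ is processed, each row of $F$ has norm at most $\Lambda b$ on each dyadic block of length $b$.

This holds initially. For each row and block, use Lemma 4 to write the restriction as $S_b\xi$ with $\|\xi\|_\infty\le\Lambda$. Enclose each $\xi_j$ in a unit interval with integer endpoints in $[-\Lambda,\Lambda]$. We round $\xi_j$ to an endpoint $z_j$, and replace the restriction by $S_b(\xi-z)$.

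If $b>b_*$, choose the $z_j$ in order. With $g_j$ the columns of $S_b$, choose the endpoint for which $(\xi_j-z_j)g_j$ has nonpositive inner product with the preceding partial sum. Then

$$\|S_b(\xi-z)\|_2\le\sqrt{qb\cdot b}\le\Lambda b/2,$$

which gives the invariant for $b/2$.

If $b=b_*$, choose the endpoints by the Gram–Schmidt walk, independently for each row and block. Each remaining block is then $\sqrt{10b_*}$-subgaussian. By independence, so is the final matrix $F$.

It remains to realize the subtracted matrices by neurons. At length $b$ we subtracted $YT^T$, where $T=I_{d'/b}\otimes S_b$ has entries in $\{0,\pm1\}$, and $Y$ is a $d\times qd'$ integer matrix with entries in $[-\Lambda,\Lambda]$. The matrix $2T$ is a sum of two sign matrices, and $2Y$ is a sum of $2\Lambda$ sign matrices. Expanding the product shows that $4YT^T$ is a sum of exactly $4\Lambda qd'$ rank-one sign matrices.

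Collect these terms over the at most $h$ lengths, and delete the padded coordinates. The residual is a submatrix of $4F$, and $4\sqrt{10b_*}\le C(1+2^{-h/2}\sqrt d)$. ∎

*Proof of Theorem 1.* Put $c_0=\kappa^2/60$. If $m<12$, any signs give $\|UV^T-W\|\le24d\le Cm\Phi_c(m)$. So assume $m\ge12$, which gives $k=\lfloor m/12\rfloor\ge m/24$.

*Step 1.* If $2k<d$, apply Lemma 2 to $W/(c_0m)$ and rescale to get $W'$. Here $m\le12d$, so (5) gives

$$N(W'-W)\le Cd\min\{1,\sqrt{s/m}\}\le Cm\Phi_c(m).$$

If $2k\ge d$, put $W'=W$ and pad its factors with zero columns. In both cases $W'$ has factors with $2k$ columns and row norms at most $\sqrt{5c_0m}\le\kappa\sqrt{2k}$.

*Step 2.* Lemma 3 gives $W'=U_0V_0^T$ with $6k\le m/2$ columns and entries in $[-1,1]$.

*Step 3.* Step 4 will use a predetermined number $m'\le m/2$ of columns. Pad $U_0,V_0$ with zeros to $m-m'$ columns.

For each row of $U_0$, independently run the Gram–Schmidt walk from that row, using the columns of $V_0$ as the vectors. These have norm at most $\sqrt d$. For the resulting sign matrix $U_1$, the rows of $(U_1-U_0)V_0^T$ are independent and $\sqrt{40d}$-subgaussian. The whole matrix is therefore $\sqrt{40d}$-subgaussian.

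Next round $V_0$ to $V_1$ in the same way, using the columns of $U_1$. Conditionally on $U_1$, the matrix $U_1(V_1-V_0)^T$ is $\sqrt{40d}$-subgaussian. By the tower property,

$$U_1V_1^T-W'=(U_1-U_0)V_0^T+U_1(V_1-V_0)^T$$

is $\sqrt{80d}$-subgaussian. Put $E=W'-U_1V_1^T$. By Lemma 1, with probability at least $0.98$,

$$N(E)\le C\sqrt{ds}\qquad\text{and}\qquad\|E\|_{\rm row}\le\|E\|\le\Lambda d.$$

Here $\Lambda\ge2\sqrt q$ is an absolute integer, which does not depend on $m'$.

*Step 4.* Put $h=\lfloor m/(16\Lambda qd)\rfloor$. If $h=0$, take $m'=0$. Then (5) gives $N(E)\le Cm\Phi_c(m)$.

If $h\ge1$, draw the frames and apply Lemma 5 to $E$. This uses $m'\le m/2$ columns, which we append to $U_1,V_1$. By Lemma 1 and (6), the remaining error is at most

$$C\big(\sqrt s+2^{-h/2}\sqrt{ds}\big)\le C\big(\sqrt s+m\Phi_c(m)\big),$$

provided $c$ is small enough.

The failure probabilities of Steps 1 to 4 are at most $0.01$, $0.02$, $0.02$ and $0.02$, which sum to less than $0.1$. ∎

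### A.2 Proof of Theorem 2

**Part (a).** Let $Z$ be any matrix with $\gamma_2(Z)\le\rho$. Put $\alpha=\rho/(c_0m)$ and apply Theorem 1 to $Z/\alpha$. This gives a tied network with total output weight $\rho/c_0$ and

$$N(\hat Z-Z)\le C\rho\big(\Phi_c(m)+\sqrt s/m\big).\tag{7}$$

Take $Z=Z^*$ and use (1).

**Part (b).** Choose an absolute integer $B$ so large that (7), for the uniform measure at width $Bd$, gives $\|\hat Z-Z\|\le\rho/2$. The residual then also has $\gamma_2$-norm at most $\rho/2$.

If $m<Bd$, part (a) and (5) suffice. Otherwise put $h=\lfloor m/(Bd)\rfloor$. For $l=0,\dots,h-1$, apply (7) at width $Bd$ to the current residual, with the bound $2^{-l}\rho$ in place of $\rho$. Use the uniform measure in all rounds but the last, and $N$ in the last. Give unused neurons weight zero.

The output weights in round $l$ equal $2^{-l}\rho/(c_0Bd)$, so all the weights sum to at most $2\rho/c_0$. The final error is at most $C2^{-h}\rho\sqrt{s/d}$. By (6), this is at most $C\rho\,\Phi_c(m)$ after decreasing $c$.

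**Part (c).** We sample most of the neurons with a nearly optimal Grothendieck scheme, and use the rest to correct the sampling error. Two lemmas make this possible.

**Lemma 6 (Nearly unbiased sampling).** *For each fixed $\zeta\in(0,1)$ there are $K\in[1,K_G]$ and a polynomial-time sampler with the following property. Given $Z$ with $\gamma_2(Z)\le1$, it returns sign vectors $u,v$ such that $\gamma_2(Z-K\,\mathbb Euv^T)\le\zeta$.*

*Proof.* Put $p=\lceil32/\zeta^2\rceil$. Let $\mathcal A$ be a finite $\zeta/4$-net of the unit ball of $\mathbb R^p$, contained in the ball and containing a unit vector. Let $\pi$ be a nearest-point map onto $\mathcal A$.

By Grothendieck's inequality, there are $K\le K_G$ and random functions $f,g:\mathcal A\to\{\pm1\}$ with $K\,\mathbb Ef(a)g(b)=\langle a,b\rangle$ for all $a,b\in\mathcal A$. A linear program whose size depends only on $\zeta$ finds the least such $K$ and the distribution. The unit vector forces $K\ge1$.

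Write $Z_{ij}=\langle a_i,b_j\rangle$ with vectors in the unit ball of $\mathbb R^d$. Draw an independent $p\times d$ Gaussian matrix $G$ with entry variance $1/p$. Output the vectors with coordinates $f(\pi Ga_i)$ and $g(\pi Gb_j)$.

For $\|a\|_2\le1$ we have $\|Ga-\pi Ga\|_2\le\zeta/4+(\|Ga\|_2-1)_+$, and

$$\mathbb E(\|Ga\|_2-1)_+^2\le\mathbb E(\|Ga\|_2^2-\|a\|_2^2)^2\le2/p.$$

So $Ga-\pi Ga$ has norm at most $\zeta/2$ in the Hilbert space of square-integrable random vectors. Finally,

$$(Z-K\,\mathbb Euv^T)_{ij}=\mathbb E\langle Ga_i-\pi Ga_i,\,Gb_j\rangle+\mathbb E\langle\pi Ga_i,\,Gb_j-\pi Gb_j\rangle.$$

Each term is a matrix of inner products in that space, and has $\gamma_2$-norm at most $\zeta/2$. ∎

**Lemma 7 (Splitting the sampling error).** *Let $E\in\mathbb R^{d\times d}$ satisfy $d^{-2}\sum_{i,j}E_{ij}^{16}\le\mu^{16}$, where $\mu>0$. For every $\theta>0$ there is a decomposition $E=E'+E''$ with $\gamma_2(E')\le\theta$ and $\|E''\|\le81\mu^2d/\theta$.*

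*Proof.* For a nonzero matrix $F$, put $\omega(F)=(\|F\|_{\rm row}\|F^T\|_{\rm row})^{1/2}$. Fix $\lambda>0$. In a singular value decomposition $F=\sum_k\sigma_ka_kb_k^T$, let $F'$ collect the terms with $\sigma_k>\lambda\omega(F)$. Then $\|F-F'\|\le\lambda\omega(F)$. For every $i$,

$$\sum_{\sigma_k>\lambda\omega(F)}\sigma_ka_k(i)^2\le\frac{\sum_k\sigma_k^2a_k(i)^2}{\lambda\omega(F)}\le\frac{\|F\|_{\rm row}^2}{\lambda\omega(F)}.$$

The same bound holds for the $b_k$, with $F^T$ in place of $F$. Hence $\gamma_2(F')\le\omega(F)/\lambda$.

It now suffices to write $E$ as a sum of matrices whose values of $\omega$ add up to at most $9\mu\sqrt d$. Splitting each of them with $\lambda=9\mu\sqrt d/\theta$ then proves the lemma.

The entries of magnitude at most $\mu$ form a matrix with $\omega\le\mu\sqrt d$. For $l\ge1$, consider the entries with magnitude in $(2^{l-1}\mu,2^l\mu]$. There are at most $\delta_l^2d^2$ of them, where $\delta_l=2^{-8(l-1)}$. At most $\delta_ld$ rows contain more than $\delta_ld$ of these entries.

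Separate those rows from the others. One of the two resulting matrices has at most $\delta_ld$ nonzero entries per column, and the other has at most $\delta_ld$ per row. Each therefore satisfies

$$\omega\le2^l\mu\sqrt d\,\delta_l^{1/4}=2^{2-l}\mu\sqrt d.$$

The total is at most $(1+2\sum_{l\ge1}2^{2-l})\mu\sqrt d=9\mu\sqrt d$. ∎

We now prove (c). Put $\delta=\eta/4$ and $\zeta=c_0\delta/6$. If $m<1/\delta$, the zero network suffices, since $\|Z^*\|\le\rho d\le\rho d/(\delta m)$ and $\eta^2m/d\le4$.

Otherwise put $m_2=\lfloor\delta m\rfloor\ge\delta m/2$ and $m_1=m-m_2$. Draw $m_1$ independent pairs from Lemma 6, applied to $Z^*/\rho$. Set $\alpha=K\rho/m_1$. Since $K_G<2$,

$$m\alpha\le K_G\rho/(1-\delta)\le(K_G+\eta)\rho.$$

The residual, in units of $\alpha$, is

$$W=\frac{Z^*}\alpha-\sum_{j\le m_1}u_jv_j^T=\frac{m_1}K\Big(\frac{Z^*}\rho-K\,\mathbb Euv^T\Big)-E,\qquad E=\sum_{j\le m_1}(u_jv_j^T-\mathbb Euv^T).$$

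The first term on the right has $\gamma_2$-norm at most $\zeta m$. Hoeffding's inequality gives $\mathbb EE_{ij}^{16}\le Cm^8$. So, with probability at least $0.99$, Lemma 7 applies with $\mu=C\sqrt m$ and $\theta=\zeta m$. Then $W$ is the sum of a matrix of $\gamma_2$-norm at most $2\zeta m$ and a matrix of operator norm at most $C_1d/\zeta$, for an absolute $C_1$.

Solve the SDP that minimizes $\|W-W'\|$ subject to $\gamma_2(W')\le3\zeta m$. Its value is at most $C_1d/\zeta$. The value is zero when $m\ge C_1d/\zeta^2$, because $\gamma_2\le\|\cdot\|$ then makes $W$ itself feasible. In both cases,

$$\|W-W'\|\le\frac{Cd}\eta\,e^{-c\eta^2m/d}.$$

Since $3\zeta m\le c_0m_2$, Theorem 1 for the uniform measure gives $U,V\in\{\pm1\}^{d\times m_2}$ with

$$\|UV^T-W'\|\le C\big(de^{-cm_2/d}+\sqrt d\big).$$

Add these $m_2$ neurons, also with weight $\alpha$. The resulting tied network satisfies $\hat Z-Z^*=\alpha(UV^T-W)$, and $\alpha\le3\rho/m$. The last two displays and (1) give the claim. The operator norm bound can be checked, so we repeat the construction on failure. ∎

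### A.3 Proof of Corollary 1

For real $m>0$, define

$$\psi(m)=\begin{cases}\frac dm\min\{1,\sqrt{s/m}\},&m\le d,\\[2pt] \sqrt{s/d}\;e^{1-m/d},&m\ge d.\end{cases}$$

Then $\psi(w(t))=1/t$. The function $m\psi(m)$ is nonincreasing, so $\psi(\lambda m)\le\psi(m)/\lambda$ for $\lambda\ge1$.

For $m\le d$ we have $e^{-a}\psi(m)\le\Phi_a(m)\le\psi(m)$. For $m\ge d$ we have $\psi((a+3)m)\le\Phi_a(m)\le\psi(\min\{a,1\}m)$. Hence there is $\lambda_a\ge1$, depending only on $a$, with

$$\psi(\lambda_am)\le\Phi_a(m)\le\psi(m/\lambda_a)\qquad\text{for all }m.$$

It follows that, for any $A\ge1$,

- $m\ge A\lambda_aw(t)$ implies $\Phi_a(m)\le1/(At)$;
- $m\le w(t)/(A\lambda_a)$ implies $\Phi_a(m)\ge A/t$.

The first implication gives the widths for (a) and (b). The second converts Theorem 3 into the matching width lower bounds.

For (c), put $x=\eta^2m/d$. If $x\ge A\log(1+t)$ and $cA\ge1$, then $xe^{cx}\ge A(1+t)\log(1+t)\ge At$. For large $A$, the first error term is therefore at most $\epsilon/2$. The second is at most $\epsilon/2$ when $m\ge Ct\sqrt d$. Finally, since $\mathcal L\ge0$, the objective is at most

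$$\mathcal L(Z^*)+\epsilon+(K_G+\eta)\beta d\rho\le(K_G+\eta)\,p_{\rm SDP}+\epsilon.$$

Together with (3), this proves (4). ∎

### A.4 Proofs of the lower bounds

**Lemma 8 (Samples that detect every error).** *Let $2\le k\le d$ and $n\ge Cd^3$. For the mean or the max measure, there are $n$ points in the unit ball of $\mathbb R^k$ such that every symmetric $E\in\mathbb R^{k\times k}$ satisfies*

$$N(E)\ge c\,\frac{\sqrt{\min\{s,k\}}}k\,\|E\|_F.$$

*Proof.* We use polarization: if $x_\pm=(a\pm b)/2$, then $x_+^TEx_+-x_-^TEx_-=a^TEb$.

*Max measure.* Put $p=\min\{k,\lfloor\log_5(n/(2k^2))\rfloor\}$. Since $n\ge Cd^3$, we have $p\ge1$ and $p\ge c\min\{s,k\}$. Divide the coordinates into $\lceil k/p\rceil\le2k/p$ blocks of size at most $p$. Let $\mathcal A$ be the union of $1/2$-nets of the unit spheres of the blocks, each of size at most $5^p$. For every $z\in\mathbb R^k$,

$$\max_{a\in\mathcal A}a^Tz\ge\tfrac12\sqrt{p/(2k)}\,\|z\|_2.$$

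Use the points $(a\pm e_j)/2$ for $a\in\mathcal A$ and $j\le k$. There are at most $2k^25^p\le n$ of them, and we pad with zeros. Some column $Ee_j$ has norm at least $\|E\|_F/\sqrt k$, which proves the claim.

*Mean measure.* Let $g_1,\dots,g_{qk}$ be the columns of a frame $S_k$ from Lemma 4. Then

$$\operatorname{avg}_{i,j}|g_i^TEg_j|\ge q^{-1}\operatorname{avg}_j\|Eg_j\|_2\ge q^{-1}\Big(\sum_l\big(\operatorname{avg}_j|e_l^TEg_j|\big)^2\Big)^{1/2}\ge q^{-2}\|E\|_F.$$

The middle step is the triangle inequality. Use the $2q^2k^2$ points $(g_i\pm g_j)/(2\sqrt k)$. Repeat this list as many whole times as fit into $n$ samples, and pad with zeros. The padding loses at most a factor of two. ∎

*Proof of Theorem 3.* Predictions depend only on $\operatorname{sym}\hat Z$. We give three constructions.

*Rank, for $m\le d/2$.* Put $k=2m$ and $p=\lfloor d/k\rfloor\ge d/(4m)$. Let the columns of $P\in\mathbb R^{d\times k}$ be the normalized indicators of $k$ disjoint sets of size $p$. The matrix $Z=pPP^T$ consists of diagonal all-ones blocks, so $\gamma_2(Z)=1$. As samples, take the images under $P$ of the points of Lemma 8.

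For any network, let $E=P^T(\operatorname{sym}\hat Z-Z)P$. The subspace $\{z:u_j^TPz=0\text{ for all }j\}$ has dimension at least $m$, and on it $z^TEz=-p\|z\|_2^2$. Hence $\|E\|_F\ge p\sqrt m$. Lemma 8 gives

$$N(\hat Z-Z)\ge c\,\frac dm\min\{1,\sqrt{s/m}\}\ge c\,\Phi_C(m).$$

*Counting, for $m>d/2$.* The symmetric matrices form a Euclidean space of dimension $D=d(d+1)/2$. For each of the $2^{2md}$ choices of hidden weights, $\operatorname{sym}\hat Z$ lies in a fixed subspace. Its dimension is at most one for tied networks, and at most $m\le d^2/4$ in case (b). In both cases its codimension $r$ is at least $D/2$.

Let $G$ be a standard Gaussian vector in this space, and put $\tau=e^{-1}2^{-(8md+8)/D}$. The squared distance from $G$ to one such subspace is $\chi_r^2$-distributed, and

$$\mathbb P(\chi_r^2\le\tau D/2)\le(e\tau)^{r/2}\le(e\tau)^{D/4}=2^{-2md-2}.$$

With probability at least $3/4$, all the squared distances therefore exceed $\tau D/2$.

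The matrix $G$ is distributed as the symmetric part of a matrix of independent standard Gaussians. So $\mathbb E\|G\|\le2\sqrt d$, and $\|G\|\le4\sqrt d$ with probability at least $1/2$. Fix $G$ satisfying both events, and put $Z=G/(4\sqrt d)$. Then $\gamma_2(Z)\le\|Z\|\le1$, and every network under consideration satisfies

$$\|\operatorname{sym}\hat Z-Z\|_F\ge c\sqrt d\,e^{-Cm/d}.$$

Lemma 8 with $k=d$ gives $N(\hat Z-Z)\ge c\sqrt{s/d}\,e^{-Cm/d}\ge c\,\Phi_C(m)$. Together with the rank construction, this proves (b) and the first term of (a).

*Integrality, for tied networks.* Let $\mathbf 1$ be the all-ones vector, and let $z$ be the indicator of $\lfloor d/2\rfloor$ coordinates. Put

$$Z=\tfrac12\mathbf 1\mathbf 1^T+\tfrac1{8m}zz^T,$$

so that $\gamma_2(Z)\le1$. The entries of $Z$ take two values, each at least $d^2/9$ times. The entries of $\operatorname{sym}(\alpha UV^T)$ lie in $\alpha\mathbb Z$ and have magnitude at most $m|\alpha|$.

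If $|\alpha|\le1/(4m)$, every entry has error at least $1/4$. Otherwise the difference $1/(8m)$ of the two values is at distance $1/(8m)$ from $\alpha\mathbb Z$. One of the two values is then at distance at least $1/(16m)$ from $\alpha\mathbb Z$.

In both cases $\|\operatorname{sym}\hat Z-Z\|_F\ge d/(48m)$. Lemma 8 with $k=d$ gives $N(\hat Z-Z)\ge c\sqrt s/m$. Choosing the instance with the larger of the two lower bounds proves (a). ∎

*Proof of Proposition 2.* For a nonzero $A\in\mathbb R^{r\times r}$, let $\operatorname{opt}(A)=\max_{u,v\in\{\pm1\}^r}u^TAv$. Raghavendra and Steurer [14] proved that approximating $\operatorname{opt}(A)$ within any constant factor below $K_G$ is Unique-Games-hard. Normalize so that $\max_{a,b}|A_{ab}|=1$. Then $1\le\operatorname{opt}(A)\le r^2$.

Put $d=2r$. Take the samples $e_a\pm e_{r+b}$, with coefficients $\nu_i=\pm A_{ab}/2$, so that

$$M:=\sum_i\nu_ix_ix_i^T=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}.$$

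Use the loss $\ell(z)=(1-\nu^Tz)_+$ and $\beta=1/d$. The maximum of $u^TMv$ over sign vectors is $2\operatorname{opt}(A)$. Therefore

$$p^*=\min_{\tau\ge0}\big[(1-2\tau\operatorname{opt}(A))_++\tau\big]=\frac1{2\operatorname{opt}(A)}\ge\frac1{2r^2}.$$

Choose $\epsilon=(K_G-K)/(4r^2)$. An objective value at most $Kp^*+\epsilon$ lies between $p^*$ and $\frac12(K+K_G)p^*$. It therefore approximates $\operatorname{opt}(A)$ within a constant factor below $K_G$. Finally, $\rho\le1$, $L\le r^2$ and $R^2=2$, so $t$ is polynomial in $d$. ∎
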